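# Blind identification of generic under-determined mixtures from the characteristic function: on large grids, symmetry need not be imposed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ALESCAF algorithm of Comon and Rajih collects in a tensor the derivatives of order $d$ of the second characteristic function of $P$ observations, taken at $K$ grid points. It then fits a PARAFAC model without forcing its first $d$ factors to coincide. For $d=3$, their identifiability theorem covers $N\le 3P-3$ sources.

We consider generic mixtures, orders $d\ge3$, and grids of at least $C_dP$ points, where $C_d$ depends only on $d$. We prove that the unconstrained decomposition is then generically unique if and only if the symmetric one is. As a consequence, it is generically unique for $N\le N^*-P+1$, where $N^*=\lfloor K\binom{P+d-1}{d}/(K+P-1)\rfloor$, whereas uniqueness over $\mathbb C$ fails for $N>N^*$. For $d=3$ and large $P$, a grid of $18P$ points identifies about $3P^3/19$ sources. An explicit grid size of order $P\log P$ is valid for every $P$. If the sources are bounded and non-constant, the result holds for almost every real mixing matrix and almost every grid near the origin. Derivatives are assumed to be known exactly.

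*Keywords:* Blind identification; Characteristic function; Parafac; Generic uniqueness; Symmetric tensors

## 1. Introduction

This paper concerns linear mixtures of $N$ independent sources received on $P<N$ sensors. If the sources are non-Gaussian and no two columns of the mixing matrix are collinear, the law of the observations determines that matrix up to scale and permutation [1,2]; see [3] for the case of one Gaussian source. An algorithm uses only finitely many statistics, and this limits the number of sources that it can identify.

Comon and Rajih [4] use the third order derivatives of the second characteristic function (c.f.) at $K$ points. These form a $P\times P\times P\times K$ tensor whose first three factors equal the mixing matrix. Their algorithm, ALESCAF, treats the four factors as unrelated unknowns [4, Appendix A.1]. What it requires is therefore uniqueness among *all* PARAFAC decompositions. Theorem 8 of [4] derives this from Kruskal's condition [5,6], for factors of maximal Kruskal rank, $K\ge N$ and $N\le 3P-3$.

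Larger values of $N$ are accessible for generic mixtures. Criteria based on reshaping the tensor [7,8] reach, to our knowledge, $N=O(K+P^2)$. When $K\ge N$, the slices span the same space as the cubes of the columns, and the trisecant lemma gives uniqueness up to $\binom{P+2}{3}-P$ sources; see [9, Theorem 2.2]. In both cases, a cubic number of sources calls for a cubic number of grid points.

Algebraic geometry provides bounds close to the parameter count, but for two other problems. The first is the decomposition of a tensor with independent generic factors [10,11]. These results do not apply here, since tensors with three equal factors form a null set. The second is the decomposition with symmetry imposed. It is covered by the dimension formula of Bernardi, Carlini and Catalisano [12], combined with the theorem of Massarenti and Mella [13]. These are the closest earlier results, and we use them. They leave open the existence of non-symmetric solutions.

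Excluding such solutions is a form of Comon's question on rank and symmetric rank [14]. For generic tensors of small rank it has been addressed by flattenings [15]. Partially symmetric variants are studied in [16], and Li [17] has recently proved the generic equality of the symmetric and partially symmetric ranks of cubics.

We exclude non-symmetric solutions as soon as $K$ exceeds a constant multiple of $P$, for every $N$ at which the generic symmetric problem has finitely many solutions. A linear number of grid points then identifies a cubic number of sources. The new ingredient is Proposition 4: a subspace that is only slightly larger than the space of symmetric tensors contains few large families of rank-one tensors. The identifiability result is Theorem 7.

## 2. Assumptions and notation

The observation model is $\boldsymbol x=A\boldsymbol s$, where $A$ is a real $P\times N$ matrix with columns $a_i$, $P\ge2$, and the sources $s_i$ are independent. Near the origin, the second characteristic functions satisfy $\Psi_x(u)=\sum_i\psi_i(a_i^{\mathsf T}u)$. Fix $d\ge3$, and assume that the sources have finite moments of order $d$. The derivatives of order $d$ at the grid points $u_1,\dots,u_K$ form the tensor

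$$T=\sum_{i=1}^N a_i^{\otimes d}\otimes c_i, \tag{1}$$

where $c_i$ is the $i$th column of the $K\times N$ matrix $D$ with entries $D_{ki}=\psi_i^{(d)}(a_i^{\mathsf T}u_k)$.

Put $V=\mathbb C^P$, let $S^q\subset V^{\otimes q}$ be the space of symmetric tensors, and set

$$n=P-1,\qquad M=\dim S^d=\binom{n+d}{d},\qquad N^*=\left\lfloor\frac{KM}{K+n}\right\rfloor .$$

Dimensions are complex, $\log$ is in base 2, and $t^+=\max(t,0)$.

A *decomposition* of $T$ is an expression $T=\sum_j R_j\otimes c'_j$, where each $R_j\in V^{\otimes d}$ has rank one. It is *symmetric* if every $R_j$ lies in $S^d$, that is, has the form $b_j^{\otimes d}$. We call (1) *unique* if every complex decomposition with at most $N$ terms has the same terms up to order. This determines $A$ up to scale and permutation. A property is *generic* if it holds for all complex pairs $(A,D)$ outside a proper algebraic subset. Corollary 8 relates this notion to actual sources.

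We assume that the grid satisfies one of the following hypotheses:

**H1** $\;K>(d^2-1)(P-1)+3(d-1)^2(P+d-1)\log(P+1)$;

**H1′** $\;K\ge 3d(d-1)P$ and $P\ge P_0(d)$.

The constant $P_0(d)$ comes from the proof of Theorem 5, and we do not compute it. Together, the two hypotheses cover all $K\ge C_dP$, for a suitable $C_d$.

## 3. Non-symmetric decompositions: a dimension count

### 3.1. Two counting lemmas

The first lemma is a classical weak form of Macaulay's bound [18].

**Lemma 1.** *For every subspace $L\subset S^{q-1}$,*

$$\dim\big(S^q\cap(V\otimes L)\big)\le\frac{n+q}{q}\,\dim L .$$

**Proof.** View symmetric tensors as forms. The space on the left consists of the forms whose partial derivatives all lie in $L$. Fix a monomial order. If $\alpha$ is the leading exponent of such a form and $\alpha_p>0$, then $\alpha-e_p$ is the leading exponent of a member of $L$. Give the pair $(\alpha,\alpha-e_p)$ the weight $\alpha_p$. Each $\alpha$ carries total weight $q$. Each exponent $\beta$ of degree $q-1$ receives at most $\sum_p(\beta_p+1)=n+q$. $\square$

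The second lemma states that multiplication by many independent variables enlarges a space of moderate dimension. Its proof adapts the well-known derivation of edge-isoperimetric bounds from Han's entropy inequality [19, Chapter 4].

**Lemma 2.** *Let $F\supset\mathbb C$ be a field, and let $h\ge1$ and $\lambda\ge1$.*

(a) *Let $y_1,\dots,y_g\in F$ be algebraically independent over $\mathbb C$. Let $W\subset F$ be a $\mathbb C$-subspace of dimension $h$, and let $r=\dim\sum_c y_cW$. Then*

$$gh\,\big(1+\log(1+\lambda)\big)\le(\lambda h+r)\log(h+r). \tag{2}$$

(b) *Let $y_1,\dots,y_g,z_1,\dots,z_g\in F$ be algebraically independent, with $g\ge2$. Let $W\subset F^2$ be a $\mathbb C$-subspace of dimension $h$. Let $r$ be the dimension of the span of all $y_cw_1-z_cw_2$ with $(w_1,w_2)\in W$. Then $r\ge h/2$, and (2) holds with $g/2$ in place of $g$.*

**Proof.** We begin with (b). Put $\varphi_c(w)=y_cw_1-z_cw_2$ and $Z=\sum_c\varphi_c(W)$. The entries of the members of $W$ span a finite-dimensional vector space over $\mathbb C(y,z)$. After choosing a basis and clearing denominators, we may assume that they lie in a free $\mathbb C[y,z]$-module. For $c\ne c'$, the map $(\varphi_c,\varphi_{c'})$ is injective, because $y_cz_{c'}-y_{c'}z_c\neq0$. In particular $r\ge h/2$.

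Grade the module by $\mathbb Z^g$, with $\deg y_c=\deg z_c=e_c$, and order $\mathbb Z^g$ lexicographically. The top homogeneous components of the members of $W$ span a graded space $\bigoplus W_\alpha$ of dimension $h$. Likewise, $Z$ gives a graded space $\bigoplus Z_\beta$ of dimension $r$. We have $\varphi_c(W_\alpha)\subset Z_{\alpha+e_c}$. The ranks on $W_\alpha$ of any two of the maps $\varphi_c$ add up to at least $\dim W_\alpha$. Averaging over pairs gives

$$\sum_{\alpha,c}\min(\dim W_\alpha,\dim Z_{\alpha+e_c})\ge gh/2. \tag{3}$$

For integers $\tau\ge1$ and $\mu$, define

$$\mathcal A=\{\alpha:|\alpha|=\mu,\ \dim W_\alpha\ge\tau\},\qquad \mathcal B=\{\beta:|\beta|=\mu+1,\ \dim Z_\beta\ge\tau\}.$$

Let $E$ be the number of pairs $(\alpha,c)$ with $\alpha\in\mathcal A$ and $\alpha+e_c\in\mathcal B$. We claim that

$$E\,\big(1+\log(1+\lambda)\big)\le(\lambda|\mathcal A|+|\mathcal B|)\log(h+r). \tag{4}$$

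We may assume $E>0$. Put $\omega=\lambda|\mathcal A|+|\mathcal B|$. Let $\xi$ be a random vector with mass $\lambda/\omega$ at each point of $\mathcal A$ and $1/\omega$ at each point of $\mathcal B$. By the chain rule for entropy,

$$\log(h+r)\ge H(\xi)\ge\sum_c H\big(\xi_c\mid \xi_{c'},\,c'\ne c\big).$$

A line parallel to an axis contains at most one point of $\mathcal A$ and one of $\mathcal B$. Exactly $E$ such lines contain both. Each of them contributes

$$\omega^{-1}\big(\lambda\log(1+1/\lambda)+\log(1+\lambda)\big)\ \ge\ \omega^{-1}\big(1+\log(1+\lambda)\big)$$

to the last sum. This proves (4).

Now sum (4) over $\tau$ and $\mu$. The numbers $|\mathcal A|$ add up to $h$, the numbers $|\mathcal B|$ to $r$, and the numbers $E$ to the left side of (3). This proves (b).

For (a), take $\varphi_c(w)=y_cw$. These maps are injective, so (3) holds with $gh$ on the right. The rest is unchanged. $\square$

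### 3.2. Rank-one tensors in a nearly symmetric subspace

Identify the directions of rank-one tensors in $V^{\otimes d}$ with the points of $(\mathbb P^n)^d$. The symmetric ones form the diagonal, which has dimension $n$.

Let $Y\subset(\mathbb P^n)^d$ be closed and irreducible. Denote by $\widehat Y\subset V^d$ the cone of representatives $(x_1,\dots,x_d)$ of its points, and by $F_Y$ the function field of $\widehat Y$. Let $f(l)$ be the dimension of the projection of $Y$ to mode $l$. Let $f(l)+f(m|l)$ be the dimension of its projection to the modes $l$ and $m$. Put

$$\nu(Y)=\max_{l\ne m}\ \min\{f(l),f(m|l)\}.$$

**Lemma 3.** *Let $\nu=\nu(Y)$, and let $(l,m)$ attain the maximum.*

(a) *We have $\dim Y\le\max_\mu f(\mu)+(d-1)\nu\le n+(d-1)\nu$.*

(b) *For generic linear forms $\ell_1,\dots,\ell_{\nu+1}$ on $V$, the $2\nu+2$ functions $\ell_c(x_l)$, $\ell_c(x_m)$ are algebraically independent in $F_Y$.*

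(c) *The coordinates of $x_l\wedge x_m$ span a subspace of $F_Y$ of dimension at least $\nu\,(f(l)-\nu)$.*

**Proof.** (a) Let $\mu$ maximize $f$. For $\mu'\ne\mu$ we have $f(\mu'|\mu)\le f(\mu')\le f(\mu)$, hence $f(\mu'|\mu)\le\nu$. Moreover, $\dim Y\le f(\mu)+\sum_{\mu'\ne\mu}f(\mu'|\mu)$.

(b) Consider the tangent vectors $(\dot x_1,\dots,\dot x_d)$ to $\widehat Y$ at a generic point. Their components $\dot x_l$ form a space $V_1$ of dimension $f(l)+1$. The components $\dot x_m$ of those with $\dot x_l=0$ form a space $V_2$ of dimension $f(m|l)+1$. Generic forms $\ell_1,\dots,\ell_{\nu+1}$ are independent on both spaces. Hence the differentials of the $2\nu+2$ functions are independent.

(c) The dimension in question is that of the span $\Omega\subset\Lambda^2V$ of the values of $x_l\wedge x_m$ on $\widehat Y$. Near a generic point, differentiate along a local vector field with $\dot x_l=0$ and $\dot x_m=v$. This shows that $x_l\wedge v\in\Omega$ at all nearby points. A second differentiation, in an arbitrary tangent direction, gives $\dot x_l\wedge v+x_l\wedge\dot v\in\Omega$. Thus the image of $\Omega$ in $\Lambda^2(V/\mathbb Cx_l)$ contains the image of $V_1\wedge V_2$.

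In $V/\mathbb Cx_l$, the image of $V_2$ contains a subspace of dimension $\nu$. The image of $V_1$ contains a subspace of dimension $f(l)-\nu$ that meets it trivially. The wedge product of these two subspaces has dimension $\nu(f(l)-\nu)$. $\square$

For a subspace $U\subset V^{\otimes d}$, let $Y(U)\subset(\mathbb P^n)^d$ be the set of directions of its rank-one tensors.

**Proposition 4.** *Let $U\supset S^d$ and $\rho=\dim U/S^d$. Let $R_1,\dots,R_J\in U$ be linearly independent rank-one tensors. Let $\delta_j$ be the largest dimension of an irreducible component of $Y(U)$ through $R_j$. Then*

$$\sum_j(\delta_j-n)^+\le\Gamma\rho,$$

*where $\Gamma$ depends only on $(P,d)$ and satisfies both bounds below:*

$$\Gamma\le d(d-1)n+3(d-1)^2(n+d)\log(P+1), \tag{5}$$

$$\Gamma\le\big((d-1)(3d-\tfrac32)+o(1)\big)\,n\qquad(d\text{ fixed},\ n\to\infty). \tag{6}$$

**Proof.** Assign each $R_j$ with $\delta_j>n$ to a component of dimension $\delta_j$ that contains it. For a family $\mathcal F$ of components of dimension greater than $n$, let $G(\mathcal F)$ be the sum of $\delta_j-n$ over the tensors assigned to members of $\mathcal F$.

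*Step 1: a bound for any family.* List $\mathcal F$ as $Y_1,\dots,Y_B$, with $\dim Y_b=n+\varepsilon_b$ and $\varepsilon_1\ge\dots\ge\varepsilon_B\ge1$. For each $b$, choose modes $(l_b,m_b)$ as in Lemma 3, and put $g_b=\nu(Y_b)+1$. By Lemma 3(a),

$$2\le g_b\le P,\qquad \varepsilon_b\le(d-1)g_b .$$

Let $\hat x_l\in S^{d-1}$ be the symmetrization of $\bigotimes_{\mu\ne l}x_\mu$. Define linear maps $\eta_l:V^{\otimes d}\to V\otimes S^{d-1}$ by

$$\eta_l(x_1\otimes\dots\otimes x_d)=x_l\otimes\hat x_l .$$

On $S^d$, each $\eta_l$ is the inclusion. Hence the space

$$\Delta=\sum_{l=2}^d(\eta_l-\eta_1)(U)$$

has dimension at most $(d-1)\rho$. It contains $(\eta_l-\eta_m)(U)$ for all $l,m$.

Let $L_b\subset S^{d-1}$ be spanned by the tensors $\hat x_{l_a}$ and $\hat x_{m_a}$, for $x\in\widehat Y_a$ and $a\le b$. Put $L_0=0$ and $h_b=\dim L_b-\dim L_{b-1}$. Let $U_b\subset U$ be the span of $Y_1\cup\dots\cup Y_b$. Then

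$$U_b\cap S^d\ \subset\ \eta_1(U_b)\ \subset\ V\otimes L_b+\Delta .$$

Since $\dim U_b\le\rho+\dim(U_b\cap S^d)$, Lemma 1 gives

$$\dim U_b\le d\rho+\frac{n+d}{d}\,(h_1+\dots+h_b).$$

The $R_j$ are independent, so this also bounds the number of them assigned to $Y_1,\dots,Y_b$. Multiply by $\varepsilon_b-\varepsilon_{b+1}\ge0$, where $\varepsilon_{B+1}=0$, and sum over $b$. As $\varepsilon_1\le(d-1)n$, we obtain

$$G(\mathcal F)\le d(d-1)n\rho+\frac{(d-1)(n+d)}{d}\sum_b g_bh_b . \tag{7}$$

Let $Q$ range over the linear forms on $S^{d-1}$ that vanish on $L_{b-1}$. The pairs $\big(Q(\hat x_{l_b}),Q(\hat x_{m_b})\big)$ form a subspace $W_b\subset F_{Y_b}^2$ of dimension $h_b$. Take $y_c=\ell_c(x_{l_b})$ and $z_c=\ell_c(x_{m_b})$ from Lemma 3(b), and let $r_b$ be the corresponding dimension in Lemma 2(b). Put $r_b=0$ if $h_b=0$.

The function $y_cw_1-z_cw_2$ is the value of $\ell_c\otimes Q$ on $(\eta_{l_b}-\eta_{m_b})(x_1\otimes\dots\otimes x_d)$. The form $\ell_c\otimes Q$ vanishes on the analogous differences coming from $Y_1,\dots,Y_{b-1}$, since they lie in $V\otimes L_{b-1}$. The differences coming from $Y_b$ therefore add at least $r_b$ dimensions to the span of the earlier ones. All of them lie in $\Delta$, so

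$$\sum_b r_b\le(d-1)\rho. \tag{8}$$

We have $h_b+r_b\le(P+1)h_b\le(P+1)^d$. Lemma 2(b) thus gives $h_b\le2r_b$ and, for every $\lambda\ge1$,

$$\tfrac12\, g_bh_b\big(1+\log(1+\lambda)\big)\le(\lambda h_b+r_b)\,d\log(P+1). \tag{9}$$

With $\lambda=1$, this yields $g_bh_b\le3d\,r_b\log(P+1)$. Apply (7) and (8) to the family of all components of dimension greater than $n$. This proves (5).

*Step 2: components with large $\nu$.* From now on $d$ is fixed and $n$ is large. All error terms depend only on $n$ and $d$. Put $\theta=n/\log n$ and $\lambda=n/\log^2n$. Then $\lambda=o(\theta)$ and $\log\lambda\sim\log n$.

Let $\mathcal F_1$ consist of the components of dimension greater than $n$ with $\nu\ge\theta$. For them, (9) gives $g_bh_b\le(2d+o(1))r_b$. By (7) and (8),

$$G(\mathcal F_1)\le\big(d(d-1)+2(d-1)^2+o(1)\big)\,n\rho. \tag{10}$$

*Step 3: the shape of the other components.* Let $\dim Y>n$ and $\nu(Y)<\theta$, and let $\mu$ maximize $f$. By Lemma 3(a), $f(\mu)>n-(d-1)\theta$ and $\dim Y-n<d\theta$.

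Call a mode $l$ *light* if $f(l)<\theta$, and *heavy* otherwise. The mode $\mu$ is heavy. If $l\ne\mu$ is heavy, then $f(\mu|l)<\theta$ by the definition of $\nu$. Hence every heavy mode satisfies $f(l)>n-d\theta$.

We shall use the following consequence of Lemma 2(a), with $\lambda$ as above. Let $W$ be a subspace of a field, with $\dim W\le P^q$ and $0\le q<d$. Let $X$ be spanned by $P$ elements of that field, of which at least $n-2d\theta$ are algebraically independent. Then $h+r\le(P+1)^{q+1}$ in (2), so the span $XW$ of the products satisfies

$$\dim XW\ge(1-o(1))\,\frac{n}{q+1}\,\dim W. \tag{11}$$

*Step 4: components with a light mode.* Fix a set $I$ of $s$ modes, with $1\le s\le d-1$. Consider the components of Step 3 whose set of heavy modes is $I$. Let $U_I$ be their span. Let $L$ be the span of the tensors $\bigotimes_{l\notin I}x_l$ on these components. Choose a basis of $L$ made of such tensors, taken at generic points.

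At each chosen point, take the component through that point of the fibre of the projection to the light modes. It is smooth there, and its tangent space has codimension less than $d\theta$ in that of $Y$. Its projection to each heavy mode therefore has dimension at least $n-2d\theta$. Apply (11) on this fibre for $q=0,\dots,s-1$, taking for $X$ the span of the coordinates of each heavy mode in turn. The fibre then spans at least $(1-o(1))n^s/s!$ dimensions. The spans attached to the basis tensors of $L$ form a direct sum. Hence

$$\dim U_I\ge(1-o(1))\,\frac{n^s}{s!}\,\dim L .$$

On the other hand, all $s$-fold contractions of a symmetric tensor in $U_I$ lie in $L\cap S^{d-s}$. Applying Lemma 1 $s$ times gives

$$\dim(U_I\cap S^d)\le(1+o(1))\,\frac{n^s(d-s)!}{d!}\,\dim L .$$

Since $\binom ds\ge3$, we get $\dim(U_I\cap S^d)\le\frac12\dim U_I$ for large $n$. Therefore $\dim U_I\le2\rho$, and at most $2\rho$ of the $R_j$ are assigned to these components. Let $\mathcal F_2$ be the union of these families over all $I$. Then

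$$G(\mathcal F_2)\le2^d\cdot2\rho\cdot d\theta=o(n)\,\rho. \tag{12}$$

*Step 5: components with only heavy modes.* Let $\mathcal F_3$ be the family of the remaining components, and let $Y\in\mathcal F_3$. By Lemma 3(c), the coordinates of $x_l\wedge x_m$ span a space of dimension between $(1-o(1))\nu n$ and $P^2$. Multiply it by the coordinates of the other $d-2$ modes, using (11) for $q=2,\dots,d-1$. The resulting functions are restrictions of linear forms on $U$ that vanish on $S^d$. Hence

$$\rho\ge(2-o(1))\,\nu\,n^{d-1}/d!\,.$$

Since $M\sim n^d/d!$ and $\dim Y-n\le(d-1)\nu$, it follows that

$$M(\dim Y-n)\le\big(\tfrac{d-1}{2}+o(1)\big)\,n\rho .$$

Also $\rho\,(\dim Y-n)\le d\theta\rho$. There are at most $\dim U=M+\rho$ tensors $R_j$, so

$$G(\mathcal F_3)\le\big(\tfrac{d-1}{2}+o(1)\big)\,n\rho. \tag{13}$$

Adding (10), (12) and (13) gives (6). $\square$

### 3.3. Tensors with a non-symmetric shortest decomposition

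**Theorem 5.** *Assume H1 or H1′, and let $N\ge1$. The tensors in $S^d\otimes\mathbb C^K$ that have rank at most $N$ and admit a non-symmetric shortest decomposition lie in an algebraic set of dimension less than $N(K+n)$.*

**Proof.** Under H1, (5) gives

$$K>(d-1)n+\Gamma. \tag{14}$$

By (6), the right side is at most $\big((d-1)(3d-\frac12)+o(1)\big)n$. Thus (14) also holds under H1′, once $P_0(d)$ is large enough.

Let $\sum_{j=1}^JR_j\otimes c'_j$, with $J\le N$, be a non-symmetric shortest decomposition. The $R_j$ are linearly independent, since otherwise one term could be absorbed into the others. Put

$$U=S^d+\operatorname{span}(R_1,\dots,R_J),\qquad \rho=\dim U/S^d\ge1 .$$

Renumber the terms so that $R_1,\dots,R_\rho$ give a basis of $U/S^d$. Define $\delta_j$ as in Proposition 4.

The values of $J$, $\rho$ and the $\delta_j$ split the possible tuples of directions into finitely many sets. These sets are constructible, by semicontinuity of rank and of fibre dimension. Consider one of them. The first $\rho$ directions depend on at most $\rho dn$ parameters, and they determine $U$. For $j>\rho$, the direction of $R_j$ lies in the part of $Y(U)$ where the local dimension equals $\delta_j$. That part has dimension at most $\delta_j$. By Proposition 4, the set has dimension at most

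$$\rho dn+\sum_{j>\rho}\delta_j\ \le\ Jn+\big((d-1)n+\Gamma\big)\rho .$$

Once the directions are fixed, each of the $K$ slices of the tensor lies in $\operatorname{span}(R_1,\dots,R_J)\cap S^d$, which has dimension $J-\rho$. The tensors obtained therefore form a set of dimension at most

$$J(K+n)-\rho\,\big(K-(d-1)n-\Gamma\big).$$

By (14), this is less than $N(K+n)$. $\square$

## 4. Algorithm ALESCAF: generic uniqueness

### 4.1. The symmetric model

Let $\Sigma_N$ be the Zariski closure of the set of tensors (1). Because of the scale indeterminacies, $\dim\Sigma_N\le N(K+n)$. We use three published results.

* *Alexander–Hirschowitz theorem* [20]. If $d\ge3$ and $\tau P<M$, the forms of degree $d$ in $P$ variables that are singular at $\tau$ generic points have codimension $\tau P$. (The exceptions to the full theorem with $d\ge3$ all have $\tau P\ge M$.)
* *Massarenti–Mella theorem* [13, Theorem 1.5]. Let $X$ be an irreducible non-degenerate projective variety with non-degenerate Gauss map. Suppose that its $(N+1)$st secant variety has dimension $(N+1)(\dim X+1)-1$. Then a generic point of the $N$th secant variety lies on only one $(N-1)$-plane spanned by $N$ points of $X$.
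* *Trisecant lemma* [21]. If $X$ is irreducible, non-degenerate and of codimension at least $N$, the span of $N$ generic points of $X$ contains no other point of $X$.

The next lemma is not claimed as new. Its dimension statement is a slight variant of [12, Theorem 2.1].

**Lemma 6.** *Let $K\ge2$, $N\ge1$, and*

$$N+1\le K\left\lfloor\frac{M-N-1}{n}\right\rfloor. \tag{15}$$

*Then (1) is generically unique among symmetric decompositions.*

**Proof.** Put $N'=N+1$, and consider the map $(A,D)\mapsto T$ with $N'$ terms. The annihilator of the image of its differential consists of the $K$-tuples $(f_1,\dots,f_K)$ of forms of degree $d$ such that, for each $i$, all the $f_k$ vanish at $a_i$ and $\sum_kD_{ki}f_k$ is singular at $a_i$.

Take $A$ generic. Take unit vectors as the columns of $D$, distributed as evenly as possible. The $k$th unit vector occurs $\tau_k\le\lceil N'/K\rceil$ times. Thus $\tau_k<N'$, and (15) gives $n\tau_k\le M-N'$. In particular $\tau_kP<M$.

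The form $f_k$ must be singular at $\tau_k$ generic points and vanish at $N'-\tau_k$ others. By the Alexander–Hirschowitz theorem, it ranges over a space of dimension $M-N'-n\tau_k$. The differential therefore has rank $N'(K+n)$, and $\dim\Sigma_{N'}=N'(K+n)$.

Let $X\cong\mathbb P^n\times\mathbb P^{K-1}$ be the variety of directions $a^{\otimes d}\otimes c$. It is smooth and not linear, so its Gauss map is non-degenerate [22]. Its codimension is $KM-(K+n)\ge N(K+n)$. We also have $\dim\Sigma_N=N(K+n)$, so a generic tensor (1) has no shorter symmetric decomposition. Each of its symmetric decompositions with $N$ terms thus spans an $(N-1)$-plane. By the Massarenti–Mella theorem, this plane is unique. By the trisecant lemma, it determines the terms. $\square$

### 4.2. Identifiability

**Theorem 7.** *Let $d\ge3$ and $P\ge2$, and assume H1 or H1′.*

(i) *If $\dim\Sigma_N=N(K+n)$, then generically $T$ has rank $N$, and all its decompositions with $N$ terms are symmetric.*

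(ii) *For every $N$, (1) is generically unique if and only if it is generically unique among symmetric decompositions.*

(iii) *Decomposition (1) is generically unique whenever (15) holds, and in particular whenever*

$$N\le N^*-P+1 .$$

*The mixture is then identifiable with ALESCAF in the sense of [4, Theorem 8].*

(iv) *If $N>N^*$, then generically $T$ has infinitely many complex decompositions with at most $N$ terms.*

**Proof.** (i) The variety $\Sigma_N$ is irreducible. By Theorem 5, all shortest decompositions of its generic point are symmetric. That point does not lie in $\Sigma_{N-1}$, whose dimension is smaller. Its rank is therefore $N$.

(ii) Suppose that (1) is generically unique among symmetric decompositions. The generic fibre of $(A,D)\mapsto T$ then consists of scalings and permutations, and has dimension $N$. So $\dim\Sigma_N=N(K+n)$, and (i) applies. The converse is immediate.

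(iii) The first assertion follows from (ii) and Lemma 6. If $N\le N^*-n$, then

$$K\left\lfloor\frac{M-N-1}{n}\right\rfloor\ge K\left\lfloor\frac{M-N^*+n-1}{n}\right\rfloor\ge\frac{K(M-N^*)}{n}\ge N^*\ge N+1,$$

so (15) holds.

(iv) Every non-empty fibre of $(A,D)\mapsto T$ has dimension at least $N(P+K)-KM>N$ at each of its points. Scalings account for only $N$ dimensions. $\square$

In the actual model, $D$ is a function of $A$ and of the grid, so genericity has to be checked. The next statement covers all finite alphabets, including the BPSK and PAM4 sources used in [4].

**Corollary 8.** *Assume H1 or H1′, and (15). Fix $N$ independent, bounded, non-constant real sources. Choose $v_0>0$ such that their characteristic functions have no zero in $(-v_0,v_0)$. Then (1) is unique for almost every real $(A,u_1,\dots,u_K)$ satisfying $|a_i^{\mathsf T}u_k|<v_0$ for all $i,k$.*

**Proof.** By Theorem 7, there is a non-zero polynomial $\Pi$ such that (1) is unique whenever $\Pi(A,D)\ne0$. After substituting $D_{ki}=\psi_i^{(d)}(a_i^{\mathsf T}u_k)$, it becomes a real-analytic function on the stated open set. This set is star-shaped, hence connected. By Appendix A, the function is not identically zero. Its zero set is therefore null. $\square$

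For $d=3$, H1′ reads $K\ge18P$. With $K=18P$ and $P\to\infty$, Theorem 7 gives $(3/19+o(1))P^3$ sources, and shows that this is asymptotically optimal for that grid size. Table 1 uses the explicit hypothesis H1 instead.

**Table 1.** Number of sources for $d=3$, with the smallest $K$ allowed by H1.

| $P$ | 31 | 63 | 127 |
|---|---|---|---|
| Grid size $K$ | 2221 | 5177 | 11 845 |
| Bound $3P-3$ of [4] | 90 | 186 | 378 |
| Generic bound $N^*-P+1$ | 5353 | 43 101 | 345 699 |
| Upper limit $N^*$ | 5383 | 43 163 | 345 825 |

**Example 9.** Genericity cannot be replaced by the Kruskal rank conditions of [4]. Take $d=3$, $N=3P-2$ and $a_i=(1,t_i,\dots,t_i^{P-1})^{\mathsf T}$, with distinct $t_i$. The Kruskal rank of $A$ is $P$. The cubes of the points of this curve span a space of dimension $3P-2$, and any $3P-2$ of them form a basis. Whatever $D$ is, any other $3P-2$ points of the curve give another decomposition of $T$.

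## 5. Concluding remarks

Three results have been obtained, for $d\ge3$ and grids satisfying H1 or H1′:

(i) generic uniqueness of the unconstrained PARAFAC model fitted by ALESCAF is equivalent to generic uniqueness of the symmetric model;

(ii) generic uniqueness holds up to $P-1$ sources below the parameter count $N^*$, which is of order $P^d$ already for grids of size proportional to $P$;

(iii) this uniqueness holds for almost every real mixture and grid near the origin, for any given bounded non-constant sources.

The following points are not settled here: (a) the last $P-1$ values of $N$ are reduced to the symmetric problem, but are not all decided; (b) small grids are not covered, in particular the case $K=1$, which is Comon's question for generic tensors; (c) the constants are not optimized, and for $d=3$ hypothesis H1 allows $K<M$ only when $P\ge19$; (d) we do not address the convergence of alternating least squares or the effect of estimation errors.

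## Appendix A. Bounded sources give generic factors

We show that no non-zero polynomial $\Pi(A,D)$ vanishes identically under the substitution $D_{ki}=\psi_i^{(d)}(a_i^{\mathsf T}u_k)$.

### A.1. Transcendence

The c.f. of a bounded source is an entire function of exponential type. Suppose that it has finitely many zeros. By Hadamard's theorem, it is a polynomial times an exponential. Since it is bounded on the real line, it equals $e^{\mathrm ibv}$ for some real $b$, and the source is constant.

For a bounded non-constant source, $\phi=\psi^{(d)}$ is therefore meromorphic on $\mathbb C$, analytic at the origin, and has infinitely many poles. Hence $\phi$ is transcendental over $\mathbb C(v)$.

### A.2. Independence

Write $\boldsymbol u=(u_1,\dots,u_K)$. For one source, consider the finite family of germs at $a=0$

$$a\longmapsto a^\alpha\prod_{k=1}^K\phi(a^{\mathsf T}u_k)^{\beta_k},\qquad|\alpha|,|\beta|\le\deg\Pi. \tag{16}$$

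Their Taylor coefficients are polynomials in $\boldsymbol u$. We claim that the matrix of these coefficients has full column rank over $\mathbb C(\boldsymbol u)$.

Otherwise, clearing denominators would give a non-zero polynomial $Q$ such that

$$Q\big(a,\boldsymbol u,\phi(a^{\mathsf T}u_1),\dots,\phi(a^{\mathsf T}u_K)\big)=0$$

near the origin. Fix a small $a\ne0$ for which $Q(a,\cdot,\cdot)\neq0$. By A.1, the functions $u\mapsto u^\gamma\phi(a^{\mathsf T}u)^\beta$ are linearly independent. Products of linearly independent functions of separate variables are linearly independent. Applying this to the variables $u_1,\dots,u_K$ gives $Q(a,\cdot,\cdot)=0$, a contradiction.

We can thus fix a real $\boldsymbol u$ for which the family (16) is linearly independent for each of the $N$ sources. The products of one member of each family, in the separate variables $a_1,\dots,a_N$, are again linearly independent. After substitution, $\Pi(A,D)$ is a non-trivial linear combination of these products. It is therefore not identically zero. $\square$
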